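# Frank-Wolfe Algorithms for Dominant Set Clustering Converge at Rate $2^{\Theta(n)}/t$

Claude

*Autonomous unpublished manuscript*

## Abstract

Johnell and Haghir Chehreghani proved that the standard, pairwise and away-steps Frank-Wolfe algorithms for Dominant Set Clustering reduce the Frank-Wolfe gap at rate $O(1/\sqrt t)$. We improve this to $O(1/t)$ for all three algorithms, with no change to the algorithms and no additional assumption. For $n$ objects with similarities in $[0,1]$, the constant is $O(n^24^n)$. We prove that the order $1/t$ is optimal and that the constant must be exponential in $n$. In particular, $O(\log t)$ objects suffice to keep the gap at $1/\sqrt t$, up to logarithmic factors, for $t$ iterations. On each fixed matrix the exponential factor is transient, and for standard Frank-Wolfe the asymptotic constant does not depend on $n$.

## 1 Introduction

Dominant Set Clustering (DSC) [1] groups $n$ objects on the basis of their pairwise similarities. Each cluster is obtained from a local maximizer of an indefinite quadratic form over the simplex, traditionally computed by replicator dynamics. Johnell and Haghir Chehreghani [2] proposed using the standard (FW), pairwise (PFW) and away-steps (AFW) Frank-Wolfe algorithms [3, 4] instead. Their iterations take $O(n)$ time, and their main theoretical result is that the smallest Frank-Wolfe gap after $t$ iterations is $O(1/\sqrt t)$.

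This is the same rate as for arbitrary smooth objectives [5, 6], although quadratic programs have much more structure. For example, Ye [7] computes an $\epsilon$-approximate KKT point of a quadratic program by an interior-point method, in time polynomial in $n$ and nearly linear in $1/\epsilon$. It is natural to ask whether the much cheaper Frank-Wolfe iterations also benefit from this structure.

In this paper, we show that they do, and we determine the price in terms of $n$. All three algorithms converge at rate $O(1/t)$ from every starting point, with a constant that depends only on $n$ and the largest similarity. The best such constant grows as $2^{\Theta(n)}$. Moreover, no exponent of $t$ better than $1/2$ is possible with a constant that is subexponential in $n$. By [2, Proposition 1], the results for AFW also apply to infection and immunization dynamics.

## 2 Dominant Set Clustering

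A *similarity matrix* is a symmetric $n\times n$ matrix $A=(a_{ij})$ with nonnegative entries and zero diagonal. We write $M=\max_{i,j}a_{ij}$ and assume $M>0$. A cluster is extracted by locally solving

$$
\text{maximize } f(x)=x^TAx\quad\text{over}\quad \Delta=\Big\{x\in\mathbb R^n: x\ge0,\ \sum_i x_i=1\Big\}.
$$

The Frank-Wolfe gap at $x$ is

$$
g(x)=\max_{x'\in\Delta}\nabla f(x)^T(x'-x)=2\Big(\max_i\,(Ax)_i-f(x)\Big).
$$

It lies in $[0,2M]$ and vanishes exactly at the stationary points. For iterates $x_t$ we put $f_t=f(x_t)$, $g_t=g(x_t)$ and $\tilde g_t=\min\{g_0,\dots,g_t\}$.

## 3 Frank-Wolfe for Dominant Set Clustering

We recall Algorithms 2–4 of [2], run in exact arithmetic.

**Algorithms.** At the iterate $x=x_t$, let $r=Ax$. Let $i$ maximize $r_i$ over all objects, and let $j$ minimize $r_j$ over the support of $x$. Ties are broken arbitrarily. The update is $x_{t+1}=x_t+\gamma_td_t$, with one of the following directions.

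| Direction | $d_t$ | $\gamma_{\max}$ | Slope $s_t=r^Td_t$ | Curvature $q_t=-d_t^TAd_t$ |
|---|---|---|---|---|
| FW | $e_i-x$ | $1$ | $r_i-f_t$ | $2r_i-f_t$ |
| Pairwise | $e_i-e_j$ | $x_j$ | $r_i-r_j$ | $2a_{ij}$ |
| Away | $x-e_j$ | $x_j/(1-x_j)$ | $f_t-r_j$ | $2r_j-f_t$ |

FW uses the first direction and PFW the second. AFW uses the first unless the third has a larger slope. If $g_t=0$, we extend the sequence by keeping it constant.

**Step sizes.** Since $f(x_t+\gamma d_t)=f_t+2\gamma s_t-\gamma^2q_t$, line search gives $\gamma_t=\min\{\gamma_{\max},s_t/q_t\}$, where the ratio is read as $+\infty$ if $q_t\le0$. In all cases,

$$
s_t\ge g_t/2,\qquad q_t\le 2M,\qquad f_{t+1}-f_t\ge\gamma_ts_t\ge\gamma_t^2q_t. \tag{1}
$$

A step is *good* if $\gamma_t<\gamma_{\max}$, and then $\gamma_t\ge g_t/(4M)$. Steps in the FW direction are always good. A step that is not good removes $j$ from the support.

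Every direction is a difference of two points of $\Delta$. Hence a feasible move by $\gamma d_t$ changes each component of $Ax$ by at most $M\gamma$, and changes $f$ by at most $2M\gamma$. It follows that

$$
|g(x_t+\gamma d_t)-g_t|\le 6M\gamma. \tag{2}
$$

**Initialization.** Two starting points are used in [2]: the barycenter $\bar x^B$, and the vertex $\bar x^V$ corresponding to a largest row sum of $A$. Our upper bounds allow any $x_0\in\Delta$. Our lower bounds hold for these two particular choices.

## 4 Analysis of Convergence Rates

Lacoste-Julien [5] proved the rate $O(1/\sqrt t)$ for FW on smooth nonconvex problems, and Bomze, Rinaldi and Zeffiro [6] proved it for AFW on the simplex. Theorems 1–3 of [2] give this rate for the three algorithms above, with a factor $\sqrt{n!}$ for PFW. The factorial comes from the count of swap steps in [4], which is still used in [8]. The methods of [9, 10] avoid it by modifying the algorithm.

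Faster rates are known with constants that depend on the instance. Rinaldi and Zeffiro [9] prove asymptotic linear convergence of away-steps and pairwise methods under a Kurdyka-Łojasiewicz inequality, which quadratic programs satisfy locally. Their result does not cover standard FW. Josz [11] obtains $o(1/t)$ for the smallest gradient norm of the unconstrained gradient method on definable functions with bounded gradient trajectories. Neither result is uniform over matrices of a given size. We know of no earlier uniform bound better than $O(1/\sqrt t)$ for any of the three algorithms.

Our upper bounds combine two facts. The first is that a large gap forces progress within a few iterations. Throughout, let

$$
b=1\ \text{ for FW},\qquad b=n\ \text{ for PFW and AFW}.
$$

**Lemma 1.** *For every $t$, $\ f_{t+b}-f_t\ge g_t^2/(48M)$.*

For FW this is the usual estimate [2, 5]. For the other variants we group short steps, as in [9], but only in the analysis.

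The second fact is that the gap can be small only when $f$ is close to one of finitely many values. Consider the best response polyhedron from the theory of bimatrix games [12],

$$
\mathcal P=\{(x,\lambda)\in\Delta\times\mathbb R: Ax\le\lambda\mathbf 1\}.
$$

It is defined by $2n$ inequalities in an affine space of dimension $n$. Its number $N$ of vertices is therefore at most $\binom{2n}{n}\le4^n$.

**Lemma 2.** *For every $x\in\Delta$ there is a vertex $(x^*,\lambda^*)$ of $\mathcal P$ with $|f(x)-\lambda^*|\le n\,g(x)$.*

This is an analogue, for the Frank-Wolfe gap, of Yomdin's quantitative Sard theorem [13]. It confines the iterates with gap about $\epsilon$ to $N$ intervals of objective values, each of length $O(n\epsilon)$. Lemma 1 then limits how many such iterates each interval can contain.

**Theorem 1.** *For every similarity matrix, every starting point and every $\epsilon>0$, each of FW, PFW and AFW satisfies*

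$$
\#\{t\ge0: g_t>\epsilon\}\le\frac{400\,b\,nNM}{\epsilon}.
$$

*Consequently, for all $t\ge0$,*

$$
\tilde g_t\le\frac{400\,b\,nNM}{t+1}\le\frac{400\,n^24^nM}{t+1}.
$$

On a fixed matrix, the factor $nN$ eventually disappears.

**Theorem 2.** *For every run of FW, PFW or AFW, with $f_\infty=\lim_t f_t$,*

$$
\limsup_{t\to\infty}\,t\,(f_\infty-f_t)\le48\,bM,\qquad \limsup_{t\to\infty}\,t\,\tilde g_t\le96\,bM.
$$

In a bound that holds for all $t$, however, an exponential factor is necessary.

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. For all integers $k\ge1$, $t\ge k^94^k$ and $n\ge6k+3$, there is an $n\times n$ similarity matrix on which FW, PFW and AFW, started at $\bar x^V$ and with any tie-breaking, satisfy*

$$
\tilde g_t\ge\frac{c\,2^kM}{k^6\,t}.
$$

*The same bound holds from $\bar x^B$ for a matrix with $O(k^5)$ objects.*

Fix one of the algorithms. Let $W(n,t)$ be the supremum of $\tilde g_t/M$ over all its runs on $n\times n$ similarity matrices.

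**Corollary 1.** *There are absolute constants $c,C>0$ such that, for $n\ge9$ and $t\ge4$,*

$$
c\,\min\Big\{\frac{2^{n/6}}{n^6\,t},\ \frac1{\sqrt t\,\log^{11}t}\Big\}\le W(n,t)\le C\,\min\Big\{\frac{n^24^n}{t},\ \sqrt{\frac bt}\Big\}.
$$

*In particular, $W(n,t)=\Theta(1/t)$ for fixed $n\ge 9$, and $\sup_t t\,W(n,t)=2^{\Theta(n)}$. No bound $W(n,t)\le2^{o(n)}t^{-\alpha}$ holds with $\alpha>1/2$.*

## 5 Worst-Case Similarity Matrices

The matrices in Theorem 3 encode a valley that follows the iterates of the tent map $\phi(z)=\min\{2z,2-2z\}$. Up to factors polynomial in $k$, the valley has length $2^k$ and relative slope $2^{-k}$.

Building a long valley from an iterated folding map is the idea behind Nesterov's Chebyshev-Rosenbrock functions, studied in [14, 15]. Those functions are quartic or nonsmooth. Quadratic penalties with geometrically decreasing weights are used in [16] to simulate piecewise linear circuits. Here we must also keep the gap of order $2^{-k}$ at the folds of the valley. Our walls are consequently low, and an algorithm may cut across them. The main step, Lemma 4, shows that such shortcuts save at most a constant factor in length.

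**The valley.** Fix $k\ge1$ and let

$$
\delta=\frac1{64k},\qquad \eta=\frac1{2^{31}k^4},\qquad 0<\kappa\le\frac{\eta}{32k},\qquad\theta=\frac{\kappa}{8k^2}.
$$

We have not optimized the constants. Let $Y$ be the simplex of nonnegative vectors $y=(u_\ell,v_\ell,w_\ell)_{\ell=1}^k$ whose $3k$ entries sum to $k$. Level $\ell$ has mass and position

$$
m_\ell=u_\ell+v_\ell+w_\ell,\qquad z_\ell=u_\ell+v_\ell/2.
$$

Define the residuals $\rho_\ell=v_{\ell-1}-z_\ell$ for $2\le\ell\le k$, and set $\rho_1=\eta$ and $\rho_{k+1}=0$. Let

$$
H(y)=-\frac\eta2z_1+\sum_{\ell=1}^k2^{-\ell}u_\ell w_\ell+\sum_{\ell=2}^k2^{-\ell-1}\rho_\ell^2.
$$

The definitions give

$$
v_\ell=\min\{2z_\ell,\,2m_\ell-2z_\ell\}-2\min\{u_\ell,w_\ell\}. \tag{3}
$$

Thus $z_{\ell+1}=\phi(z_\ell)$ whenever all masses equal one and both sums in $H$ vanish.

We call $y$ *balanced* if $\sum_\ell|m_\ell-1|\le\eta/4$. The gap of $H$ at fixed masses is

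$$
G(y)=\max\{\nabla H(y)^T(y-y'): y'\in Y,\ m_\ell(y')=m_\ell(y)\text{ for all }\ell\}.
$$

**Lemma 3.** *Let $y$ be balanced.*

*(i) If $z_1\le1/2$, then $G(y)\ge\eta^22^{-k}/64$.*

*(ii) Let $1\le\ell<k$. If $z_1,\dots,z_\ell\in[\delta,\frac12-\delta]\cup[\frac12+\delta,1-\delta]$ and $G(y)\le2^{-\ell}\delta^2/32$, then $|z_{\ell+1}-\phi(z_\ell)|\le\delta/2$.*

**Lemma 4.** *Let $y(\tau)$ be a continuous piecewise linear path of balanced points that starts with $z_1\le\delta$ and ends with $z_1\ge1/2$. If $\int G\,|\dot z_\ell|\,d\tau\le128k\eta$ for every $\ell$, then $\int|\dot z_k|\,d\tau\ge2^k/8$.*

**The similarities.** For $y,y'\in Y$, with primes marking the quantities of $y'$, define

$$
\hat H(y,y')=-\frac\eta4(z_1+z_1')+\sum_{\ell=1}^k2^{-\ell-1}(u_\ell w'_\ell+u'_\ell w_\ell)+\sum_{\ell=2}^k2^{-\ell-1}\rho_\ell\rho'_\ell,
$$

$$
Q(y,y')=1-\frac1{8k^2}\sum_{\ell=1}^k(m_\ell-1)(m'_\ell-1)-\theta\hat H(y,y').
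$$

Both functions are symmetric and affine in each argument, and $\hat H(y,y)=H(y)$. The three terms of $\hat H$ are bounded in absolute value by $\eta k/2$, $k^2/4$ and $k^2/4$, so $|\hat H|\le k^2$. The sum in $Q$ equals $\sum_\ell m_\ell m_\ell'-k$, which is also at most $k^2$ in absolute value. Hence $3/4\le Q\le5/4$.

Let $y^0$ be the point with $(u_\ell,v_\ell,w_\ell)=(0,0,1)$ for all $\ell$. Form a list $(p_\alpha)$ consisting of the $3k$ vertices of $Y$ and $R\ge1$ copies of $y^0$, and write $Q_{\alpha\beta}=Q(p_\alpha,p_\beta)$. Each index $\alpha$ gives two *twin* objects $\alpha^+$ and $\alpha^-$. Self-similarities are zero, and

$$
a_{\alpha^+\alpha^-}=2Q_{\alpha\alpha},\qquad a_{\alpha^\pm\beta^\pm}=Q_{\alpha\beta}\quad(\alpha\ne\beta,\text{ all choices of signs}).
$$

We also allow further *padding* objects, all of whose similarities lie in $[0,1/2]$. The result is a similarity matrix with $M\le5/2$.

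To each $x\in\Delta$ supported on the twins we associate the point $y=\sum_\alpha(x_{\alpha^+}+x_{\alpha^-})p_\alpha\in Y$.

**Lemma 5.** *Suppose that an iterate $x_{t_0}$ of FW, PFW or AFW is supported on the twins and satisfies $f_{t_0}\ge1-\theta\eta$ and $z_1\le\delta$. Then*

$$
g_t\ge\frac{\theta\eta^22^{-k}}{64}\qquad\text{whenever}\qquad 0\le t-t_0<\frac{4^k}{64\kappa\eta}.
$$

Theorem 3 follows by choosing $R$, $\kappa$ and the padding.

## 6 Conclusion

For a fixed number $n\ge9$ of objects, the worst-case rate of the three Frank-Wolfe algorithms for DSC is $\Theta(1/t)$. The optimal constant is exponential in $n$, and the exponent $1/2$ of [2] is the best one compatible with a subexponential constant. Our bounds place the base of the exponential between $2^{1/6}$ and $4$. We leave its exact value open.

## References

[1] M. Pavan and M. Pelillo. Dominant sets and pairwise clustering. *IEEE Trans. Pattern Anal. Mach. Intell.*, 2007.

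[2] C. Johnell and M. Haghir Chehreghani. Efficient optimization of dominant set clustering with Frank-Wolfe algorithms. arXiv:2007.11652.

[3] M. Frank and P. Wolfe. An algorithm for quadratic programming. *Naval Res. Logist. Quart.*, 1956.

[4] S. Lacoste-Julien and M. Jaggi. On the global linear convergence of Frank-Wolfe optimization variants. *NIPS*, 2015.

[5] S. Lacoste-Julien. Convergence rate of Frank-Wolfe for non-convex objectives. arXiv:1607.00345.

[6] I. M. Bomze, F. Rinaldi and D. Zeffiro. Active set complexity of the away-step Frank-Wolfe algorithm. *SIAM J. Optim.*, 2020.

[7] Y. Ye. On the complexity of approximating a KKT point of quadratic programming. *Math. Program.*, 1998.

[8] K.-H. Giang-Tran, S. Shafiee and N. Ho-Nguyen. Auto-conditioned Frank-Wolfe algorithms. arXiv:2605.15512.

[9] F. Rinaldi and D. Zeffiro. Avoiding bad steps in Frank-Wolfe variants. arXiv:2012.12737. Extended version: arXiv:2008.09781.

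[10] A. Palmieri, F. Rinaldi, S. Salzo and S. Venturini. Iteration complexity of inexact projection-free methods for bilevel optimization. arXiv:2602.23076.

[11] C. Josz. Global convergence of the gradient method for functions definable in o-minimal structures. arXiv:2303.03534.

[12] B. von Stengel. Computing equilibria for two-person games. *Handbook of Game Theory*, vol. 3, 2002.

[13] Y. Yomdin. The geometry of critical and near-critical values of differentiable mappings. *Math. Ann.*, 1983.

[14] F. Jarre. On Nesterov's smooth Chebyshev-Rosenbrock function. Technical report, University of Düsseldorf, 2011.

[15] M. Gürbüzbalaban and M. L. Overton. On Nesterov's nonsmooth Chebyshev-Rosenbrock functions. *Nonlinear Anal.*, 2012.

[16] J. Fearnley, P. W. Goldberg, A. Hollender and R. Savani. The complexity of computing KKT solutions of quadratic programs. arXiv:2311.13738.

## Appendix - Proofs

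### Proof of Lemma 1

Assume $g_t>0$ and put $\Gamma=g_t/(12M)$. We claim that $\gamma_t+\dots+\gamma_{t+b-1}\ge\Gamma$. For FW this holds because step $t$ is good.

Suppose that the claim fails for PFW or AFW. By (2), the gap exceeds $g_t/2$ throughout these $n$ steps. A good step would have size greater than $g_t/(8M)>\Gamma$, so each of the steps removes its index $j$ from the support.

At the start of such a step $r_j\le f$, so $\max_i r_i-r_j>g_t/4$. Over all $n$ steps this difference changes by less than $2M\Gamma=g_t/6$. Thus $j$ does not maximize $r$ at any later one of these steps, and it cannot return to the support. After $n$ steps the support would be empty. This contradiction proves the claim.

Now take the steps from $t$ up to and including the first at which the accumulated step size reaches $\Gamma$. Each starts with gap at least $g_t/2$. By (1), together they increase $f$ by at least $\Gamma g_t/4=g_t^2/(48M)$. ∎

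### Proof of Lemma 2

The slack of $(x,\lambda)\in\mathcal P$ is $\mu=\lambda\mathbf 1-Ax\ge0$, a linear function of $(x,\lambda)$. Since $A$ is symmetric, any two points of $\mathcal P$ satisfy

$$
\lambda^*-\lambda=x^T\mu^*-(x^*)^T\mu. \tag{4}
$$

Given $x$, choose $i$ maximizing $(Ax)_i$ and put $\lambda=(Ax)_i$. Then $x^T\mu=\lambda-f(x)=g(x)/2$.

The point $(x,\lambda)$ lies in the face $\{\mu_i=0\}$ of $\mathcal P$, which is bounded and has dimension at most $n-1$. By Carathéodory's theorem, the point is a convex combination of at most $n$ vertices. One of these, $(x^*,\lambda^*)$, has weight at least $1/n$. All vertices have nonnegative $x$-components and slacks, so

$$
x^*\le nx,\qquad\mu^*\le n\mu.
$$

Both inner products in (4) therefore lie in $[0,ng(x)/2]$. Hence $|\lambda^*-f(x)|\le(n+1)g(x)/2\le ng(x)$. ∎

### Proof of Lemma 3

Consider one level $\ell$. Omit its index and write $\rho'=\rho_{\ell+1}$. The partial derivatives of $2^\ell H$ with respect to $u,v,w$ are

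$$
c_u=w-\rho,\qquad c_v=(\rho'-\rho)/2,\qquad c_w=u.
$$

Therefore $G=\sum_\ell2^{-\ell}G_\ell$, where

$$
G_\ell=uc_u+vc_v+wc_w-m\min\{c_u,c_v,c_w\}\ge0.
$$

We use two properties of $G_\ell$. First, $G_\ell\ge u(c_u-c_w)$, and likewise for every other ordered pair of the three variables. Second, the *reflection* $(u,w,\rho)\mapsto(w,u,-\rho)$, with $v$ and $\rho'$ fixed, leaves $G_\ell$ unchanged. Indeed, it exchanges $c_u$ and $c_w$ and adds $\rho$ to all three derivatives.

*Part (i).* Put $\xi_1=0$ and $\xi_\ell=|m_{\ell-1}-m_\ell|$ for $\ell\ge2$. At every level,

$$
-(u+v/2)\le\rho\le w+v/2+\xi.
$$

For $\ell\ge2$ this follows from $0\le v_{\ell-1}\le m_{\ell-1}$. For $\ell=1$ it follows from $m_1-z_1\ge1/2-\eta/4\ge\eta$. We claim that

$$
|\rho|\le|\rho'|+\xi+\sqrt{8G_\ell}. \tag{5}
$$

After a reflection we may assume $0\le\rho\le w+v/2+\xi$. Suppose that $\chi=\rho-|\rho'|-\xi$ is positive, since otherwise (5) is clear.

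- If $w\ge\chi/4$, then $c_w-c_v=u+(\rho-\rho')/2\ge\chi/2$. This gives $G_\ell\ge\chi^2/8$.
- If $w<\chi/4$, then $c_v-c_u=(\rho+\rho')/2-w\ge\chi/4$ and $v\ge2(\rho-\xi-w)\ge3\chi/2$. This gives $G_\ell\ge3\chi^2/8$.

This proves (5). Summing over the levels, and using balance and the Cauchy-Schwarz inequality, we obtain

$$
\eta\le\sum_\ell\xi_\ell+\sum_\ell\sqrt{8G_\ell}\le\frac\eta2+4\sqrt{2^kG}.
$$

Part (i) follows.

*Part (ii).* The hypothesis gives $\sum_{h\le\ell}G_h\le\delta^2/32$. Consider a level $h\le\ell$ with $|\rho_h|\le\delta/4$, and again omit its index. Balance and the condition on $z$ give

$$
|w-u|=|m-2z|\ge\delta,\qquad \min\{u,w\}+v/2=\min\{z,m-z\}\ge3\delta/4.
$$

After a reflection we may assume $w\ge u$. Then $c_u-c_w=w-u-\rho\ge\delta/2$, so

$$
u\le2G_h/\delta\le\delta/16.
$$

It follows that $v\ge\delta$ and $w\ge\delta$, and hence $|c_v-c_w|\le G_h/\delta$. Thus

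$$
|\rho_{h+1}|\le|\rho_h|+2u+2G_h/\delta\le|\rho_h|+6G_h/\delta.
$$

We start from $\rho_1=\eta\le\delta/16$, and these increments sum to at most $3\delta/16$. By induction, $|\rho_h|\le\delta/4$ for all $h\le\ell+1$, and $\min\{u_\ell,w_\ell\}\le\delta/16$. Finally, (3) gives

$$
|z_{\ell+1}-\phi(z_\ell)|\le|\rho_{\ell+1}|+2|m_\ell-1|+2\min\{u_\ell,w_\ell\}\le\frac\delta4+\frac\eta2+\frac\delta8\le\frac\delta2.\qquad∎
$$

### Proof of Lemma 4

We show that the path follows many orbits of the tent map, and then average over these orbits.

*Seeds.* For a seed $\omega\in[0,1/2]$, let $\omega_1=\omega$ and $\omega_{\ell+1}=\phi(\omega_\ell)$. Let $\Omega$ be the set of seeds for which $\omega_1,\dots,\omega_k$ all have distance at least $2\delta$ from $\{0,\frac12,1\}$. The map $\phi$ preserves Lebesgue measure on $[0,1]$, so $|\Omega|\ge\frac12-8\delta k=\frac38$.

For $\omega\in\Omega$, define the set of times

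$$
S_\ell(\omega)=\{\tau:|z_h(\tau)-\omega_h|\le\delta\text{ for all }h\le\ell\}.
$$

Suppose $\tau\in S_\ell(\omega)\cap S_\ell(\omega')$. For each $h\le\ell$, both $\omega_h$ and $\omega'_h$ lie on the same side of $1/2$ as $z_h(\tau)$. Hence $2^{\ell-1}|\omega-\omega'|=|\omega_\ell-\omega'_\ell|\le2\delta$. By Fubini's theorem, every nonnegative integrable function $\psi$ satisfies

$$
\int_\Omega\int_{S_\ell(\omega)}\psi\,d\tau\,d\omega\le4\delta\,2^{-\ell}\int\psi\,d\tau. \tag{6}
$$

Discard a seed if, for some $\ell$,

$$
\int_{S_\ell(\omega)}G\,|\dot z_\ell|\,d\tau\ge2^{-\ell}\delta^3/128. \tag{7}
$$

By (6), the hypothesis and Markov's inequality, each level discards measure at most $2^{16}k\eta/\delta^2=1/(8k)$. The remaining seeds have measure at least $1/4$.

*Crossings.* Fix a remaining seed. A *crossing of level $\ell$* is a closed time interval contained in $S_\ell(\omega)$ at whose endpoints $z_\ell$ takes the values $\omega_\ell-\delta$ and $\omega_\ell+\delta$, in either order. We show by induction that every level has a crossing.

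Level 1 has a crossing by continuity, because $z_1$ starts at or below $\omega-\delta$ and ends above $\omega+\delta$.

Let $I$ be a crossing of level $\ell<k$. On the part of $I$ where $z_\ell\le\omega_\ell-3\delta/4$, the variation of $z_\ell$ is at least $\delta/4$. Since (7) fails, this part contains a time at which $G\le2^{-\ell}\delta^2/32$. The same holds for the part where $z_\ell\ge\omega_\ell+3\delta/4$.

Lemma 3(ii) applies at both times, because they lie in $S_\ell(\omega)$. The map $\phi$ is affine with slope $\pm2$ on $[\omega_\ell-\delta,\omega_\ell+\delta]$. Therefore $z_{\ell+1}\le\omega_{\ell+1}-\delta$ at one of the times, and $z_{\ell+1}\ge\omega_{\ell+1}+\delta$ at the other. By continuity, a crossing of level $\ell+1$ lies between them.

*Length.* Every remaining seed has a crossing of level $k$, so $\int_{S_k(\omega)}|\dot z_k|\,d\tau\ge2\delta$. Applying (6) with $\psi=|\dot z_k|$ gives

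$$
\frac14\cdot2\delta\le4\delta\,2^{-k}\int|\dot z_k|\,d\tau.\qquad∎
$$

### Proof of Lemma 5

A padding object has $r_i\le1/2<f_{t_0}$. Since $f_t$ is nondecreasing, such an object never maximizes $r$ from time $t_0$ on. All later iterates are thus supported on the twins.

*The gap.* For $x$ supported on the twins, let $D_\alpha=x_{\alpha^+}-x_{\alpha^-}$. Direct expansion gives

$$
(Ax)_{\alpha^\pm}=Q(p_\alpha,y)\mp Q_{\alpha\alpha}D_\alpha,\qquad f(x)=Q(y,y)-\sum_\alpha Q_{\alpha\alpha}D_\alpha^2. \tag{8}
$$

The list $(p_\alpha)$ contains all vertices of $Y$. Hence $g(x)\ge2\big(Q(y',y)-Q(y,y)\big)$ for every $y'\in Y$. If $y'$ has the same masses as $y$, the right side equals $\theta\nabla H(y)^T(y-y')$. Therefore

$$
g(x)\ge\theta\,G(y). \tag{9}
$$

*Balance.* At every iterate $t\ge t_0$, the bounds $f_t\ge1-\theta\eta$ and $H\ge-\eta m_1/2$, together with (8), give

$$
\sum_\ell(m_\ell-1)^2+8k^2\sum_\alpha Q_{\alpha\alpha}D_\alpha^2\le\kappa\eta\,(1+m_1/2).
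$$

Since $\kappa\eta\le1/2$, this forces $m_1\le2$. Consequently,

$$
\sum_\ell|m_\ell-1|\le\sqrt{2k\kappa\eta}\le\frac\eta4,\qquad Q_{\alpha\alpha}D_\alpha^2\le2\theta\eta,\qquad f_t\le1+\theta\eta.
$$

The iterates are thus balanced, and the total increase of $f$ after time $t_0$ is at most $2\theta\eta$.

*Curvature.* We have $q_t\ge1/4$ for all three directions. For the FW direction, $q_t\ge f_t$. For the pairwise direction, $q_t=2a_{ij}\ge3/2$. For the away direction, the last display gives $|Q_{\alpha\alpha}D_\alpha|\le1/16$ and $f_t\le9/8$. Then (8) gives $r_j\ge11/16$, so $q_t=2r_j-f_t\ge1/4$.

It follows that $\gamma_t\le4s_t$. By (1), (2) and $M\le5/2$, every $x$ on the segment from $x_t$ to $x_{t+1}$ satisfies $g(x)\le2s_t+15\gamma_t\le62s_t$. Using (1) and (9), we conclude that everywhere on this segment

$$
f_{t+1}-f_t\ge\frac{\theta\,\gamma_t\,G(y)}{62},\qquad f_{t+1}-f_t\ge\frac{\gamma_t^2}4. \tag{10}
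$$

*Number of steps.* Suppose that $z_1\ge1/2$ at an iterate $T\ge t_0$. Interpolate $x_{t_0},\dots,x_T$ linearly, with one unit of time per step. Balance is a convex condition, so the associated path $y(\tau)$ is balanced.

The function $z_\ell$ is linear in $x$ and takes values in $[0,k]$. Thus $|\dot z_\ell|\le k\gamma_t$ during step $t$. Summing (10) over the steps gives

$$
\int G\,|\dot z_\ell|\,d\tau\le124k\eta,\qquad\int\dot z_k^2\,d\tau\le8k^2\theta\eta=\kappa\eta.
$$

Lemma 4 and the Cauchy-Schwarz inequality now yield $4^k/64\le(T-t_0)\kappa\eta$. Hence $z_1<1/2$ at every iterate in the stated range. The lower bound on the gap follows from (9) and Lemma 3(i). ∎

### Proof of Theorem 1

Fix $a>0$ and consider the iterations with $a<g_t\le2a$. If there are any, then $a<2M\le nM$. Assign to each a vertex of $\mathcal P$ by Lemma 2.

Let $t_1<\dots<t_L$ be iterations assigned to the same vertex. Their objective values lie in an interval of length $4na$. Since $t_{h+b}\ge t_h+b$, Lemma 1 and monotonicity give $f_{t_{h+b}}-f_{t_h}\ge a^2/(48M)$. Hence $\lfloor(L-1)/b\rfloor\le192nM/a$, and

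$$
L\le b\Big(1+\frac{192nM}a\Big)\le\frac{193\,bnM}a.
$$

Summing over the $N$ vertices and over $a=\epsilon,2\epsilon,4\epsilon,\dots$ gives at most $386\,bnNM/\epsilon$ iterations.

For the second assertion, assume $\tilde g_t>0$. For every $\epsilon<\tilde g_t$, at least $t+1$ iterations have gap greater than $\epsilon$. Apply the first assertion and let $\epsilon$ increase to $\tilde g_t$. ∎

### Proof of Theorem 2

We may assume that $g_t>0$ for all $t$, so that $E_t=f_\infty-f_t>0$. Lemma 1 shows that $g_t\to0$. We first prove that $\limsup E_t/g_t\le1$.

Take a subsequence that attains this upper limit and along which $x_t$ converges to some $x^*$. Lift each of these points to $\mathcal P$ with $\lambda=\max_i(Ax)_i$, as in the proof of Lemma 2. Since $g(x^*)=0$, we have $\lambda^*=f_\infty$. The slacks $\mu_t$ are nonnegative and converge to $\mu^*$, so $\mu^*\le(1+o(1))\mu_t$ componentwise. By (4), along the subsequence,

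$$
E_t=\lambda^*-\lambda_t+\frac{g_t}2\le x_t^T\mu^*+\frac{g_t}2\le(1+o(1))\,g_t.
$$

This proves the claim. Lemma 1 now gives

$$
\frac1{E_{t+b}}-\frac1{E_t}\ge\frac{E_t-E_{t+b}}{E_t^2}\ge\frac{1-o(1)}{48M},
$$

and therefore $E_t\le(48+o(1))\,bM/t$.

Finally, apply Lemma 1 to $\lfloor t/(2b)\rfloor$ consecutive blocks of $b$ steps, starting at iteration $\lceil t/2\rceil$. We obtain

$$
\Big\lfloor\frac t{2b}\Big\rfloor\tilde g_t^2\le48ME_{\lceil t/2\rceil}\le(48\cdot96+o(1))\frac{bM^2}t.
$$

Thus $t\,\tilde g_t\le(96+o(1))\,bM$. ∎

### Proof of Theorem 3

Use the construction of Section 5 with

$$
\kappa=\frac{4^k}{2^{67}\eta\,t}.
$$

The requirement $\kappa\le\eta/(32k)$ is equivalent to $t\ge k^94^k$. With this choice,

$$
\frac{4^k}{64\kappa\eta}=2^{61}t>t,\qquad\frac{\theta\eta^22^{-k}}{64}=2^{-107}\,\frac{2^k}{k^6t}.
$$

Since $M\le5/2$, it remains to show that each initialization leads to the hypothesis of Lemma 5.

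*Vertex start.* Take $R=1$, which gives $6k+2$ twin objects. Let $o$ be one of the two twins of $y^0$. Add $n-6k-2\ge1$ padding objects. One of them has similarity $1/2$ with $o$, and all other similarities involving padding objects are zero.

Without the padding, the row sum of $\alpha^\pm$ is $2\sum_\beta Q_{\alpha\beta}$. We have $\sum_\beta(m_\ell(p_\beta)-1)=0$ for every $\ell$. This row sum therefore differs from $6k+2$ by at most $2(3k+1)\theta k^2\le\kappa k\le1/32$. With the padding, $o$ has the unique largest row sum, so $\bar x^V=e_o$.

The object $o$ has similarity $2$ with its twin and at most $5/4$ with every other object. Hence $g_0=4$, and all three algorithms move towards the twin with $s_0=2$, $q_0=4$ and $\gamma_0=1/2$. The iterate $x_1$ has $y=y^0$, $z_1=0$ and $f_1=1$. Lemma 5 applies with $t_0=1$, and $g_0$ also exceeds the required bound.

*Barycenter start.* Take $R=2k/\eta=2^{32}k^5$ and no padding. At $\bar x^B$, all $D_\alpha$ vanish and all masses equal one. Moreover,

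$$
u_\ell=v_\ell=\zeta,\qquad\text{where}\quad\zeta=\frac k{R+3k}\le\frac\eta2.
$$

Hence $z_1=3\zeta/2\le\delta$ and $H\le\zeta+\zeta^2/16\le\eta$. By (8), $f_0\ge1-\theta\eta$, and Lemma 5 applies with $t_0=0$. ∎

### Proof of Corollary 1

Summing Lemma 1 gives $\lfloor t/b\rfloor\,\tilde g_t^2\le48M(f_t-f_0)\le48M^2$. Together with $g\le2M$ and Theorem 1, this proves the upper bound.

For the lower bound, apply Theorem 3 with the largest $k$ such that $6k+3\le n$ and $k^94^k\le t$. Such a $k\ge1$ exists, and $k\le\min\{n,\log_2t\}$. By maximality, one of two cases holds.

- If $6k+9>n$, then $2^k/(k^6t)=\Omega\big(2^{n/6}/(n^6t)\big)$.
- If $t<(k+1)^94^{k+1}$, then $2^k=\Omega(\sqrt t\,k^{-9/2})$. Thus $2^k/(k^6t)=\Omega\big(1/(\sqrt t\log^{11}t)\big)$.

For fixed $n$ and large $t$, the first term attains the minimum in the lower bound. This gives the two statements about the rate $1/t$.

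Finally, take $n=6k+3$ and $t=k^94^k$. Theorem 3 gives $t^\alpha W(n,t)\ge c\,k^{-21/2}\,t^{\alpha-1/2}$, which is $2^{\Omega(n)}$ for every fixed $\alpha>1/2$. ∎
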